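# When Does Directional Sharpness Determine the Speed of SGD and Adam?

Claude

*Autonomous unpublished manuscript*

## Abstract

Pan and Li proposed that the speed of an optimizer is governed by its *directional sharpness*, the curvature of the loss at the current point along the update direction. We determine when a bound on this quantity implies fast convergence. If the negative curvature of the loss is bounded, then a bound along the gradient alone forces a dimension-free Hölder estimate on the gradient in every direction. The optimal rates of SGD and of Nesterov's method then hold with no bound on the largest Hessian eigenvalue. For the sign and clipped directions the implication fails, even on convex losses. It is restored by a slightly softened sign, whose directional sharpness controls full-batch Adam. Finally, we show that negative curvature cannot be ignored. With directional sharpness at most $\lambda$ and initial gap $\Delta$, finding an $\varepsilon$-stationary point of a general non-convex loss takes $2^{\Omega(\lambda\Delta/\varepsilon^2)}$ queries, even when all derivatives are available. The same bound on the sharpness would give $O(\lambda\Delta/\varepsilon^2)$.

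## 1 Introduction

Adam [2] trains transformers much faster than stochastic gradient descent (SGD), and the standard convergence theory does not explain why. That theory charges every step for the *sharpness* $L=\sup_x\|\nabla^2f(x)\|_2$, whatever the direction of the step. Pan and Li [1] proposed to use the *directional sharpness* $v^\top\nabla^2f(x)v$ instead, where $v$ is the unit update direction at $x$. On transformers they found it to be orders of magnitude smaller for Adam, sign descent and coordinate-wise clipping than for SGD. They argued that this local measurement predicts global speed.

Their argument uses a second-order Taylor expansion at $x$. A step of the length that this expansion suggests can be far too long for the expansion to be accurate. Knowing the directional sharpness at every point does not immediately help, because at the other points of the step it refers to other directions. Accordingly, the theorem in [1] assumes a bound on a large submatrix of the Hessian. We ask whether directional sharpness itself is enough.

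A simple example shows what is at stake. For small $\theta>0$, let
$$f(x)=x_1+\theta^4\log\cosh(x_2/\theta^3). \tag{1}$$
This convex function has sharpness $\theta^{-2}$, but its curvature along the gradient is at most $1/4$ everywhere. Standard theory prescribes a learning rate of $\theta^2$. Yet learning rate $1$ lowers $f$ by at least $1-\theta^2$ at every step. Across the valley, the gradient changes by about $\theta$ over a distance $\theta^3$. We will see that, up to a constant, no convex function with bounded directional sharpness is rougher than this, while non-convex functions can behave entirely differently.

Our contributions are the following.

1. For losses with bounded negative curvature, we prove a descent lemma and the optimal rates of SGD and Nesterov's method from directional sharpness, with no dependence on $L$ (Section 3).
2. We show that low directional sharpness along the sign or clipped gradient gives no dimension-free guarantee for any deterministic algorithm. Along the direction $\mathrm{sgn}(g)|g|^{1/\ln d}$, it gives a guarantee for Adam (Section 4).
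3. For general non-convex losses, we prove an **exponential lower bound** on the number of queries. Thus directional sharpness cannot replace sharpness without a further assumption (Section 5).

## 2 Related Work

**Directional and Generalized Smoothness.** The classical rates of SGD [3] and of accelerated gradient descent [4] assume a Lipschitz gradient. The closest work to ours is that of Mishkin et al. [5], who obtain rates, including accelerated ones, from the smoothness of $f$ on the chord between consecutive iterates. Related quantities appear in [6, 7]. These quantities depend on the step taken, and bounding them amounts to assuming a descent inequality for that step. We derive the inequality, for an explicit step size, from the pointwise quantity measured in [1]. Other works bound the whole Hessian by a function of the gradient or the loss [8, 9], or analyze sign descent and Adam under coordinate-wise smoothness [10, 11]. We bound the Hessian from above in only one direction at each point. Our proof for SGD uses the Moreau envelope argument of Davis and Drusvyatskiy [12]. The softened sign is the direction of the Powerball method [13].

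**The Infinity Laplacian.** Directional sharpness along the gradient is the normalized infinity Laplacian. Our Lemma 1 is a form of the classical slope estimate for this operator [14, 15]. Crasta and Fragalà [16] used concavity to obtain $C^1$ regularity for an equation involving it. The exponent $1/3$ is familiar from Aronsson's example $|x_1|^{4/3}-|x_2|^{4/3}$ and is attained in special cases [17]. A recent preprint proves a Hölder gradient estimate for infinity-harmonic functions, with an exponent depending on the dimension [18]. For optimization we need a one-sided hypothesis, general norms, and dimension-free constants relative to the current gradient.

**Lower Bounds.** We use the standard tools of resisting oracles, zero chains and random rotations [19, 21]. The construction in Section 4.1 adapts the smoothed maximum of Guzmán and Nemirovski [20]. The usual non-convex hard functions [21] give only a bound linear in $\lambda\Delta/\varepsilon^2$. Our exponential bound borrows two further ideas: Kornowski and Shamir's channel hidden at the apex of a cone [22], which we nest recursively, and the spirals with which Nash lengthens curves [23].

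## 3 Convergence from Directional Sharpness

### 3.1 From One Direction to All Directions

We treat several update rules at once by viewing them as steepest descent in a norm. For $0<\alpha\le1$, call a norm $\|\cdot\|$ on $\mathbb R^d$ *$\alpha$-regular* if its dual norm is differentiable away from $0$ and
$$\|g+g'\|_*^2+\alpha\|g-g'\|_*^2\le2\|g\|_*^2+2\|g'\|_*^2\quad\text{for all }g,g'. \tag{2}$$
Let $v(g)$ be the gradient of $\|\cdot\|_*$ at $g\neq0$. It is the unit vector with $\langle g,v(g)\rangle=\|g\|_*$.

Euclidean norms are $1$-regular, which covers gradient descent with any fixed preconditioner. Ball, Carlen and Lieb [24] show that (2) holds when $\|\cdot\|_*$ is the $\ell_{1+\alpha}$ norm or the Schatten $(1+\alpha)$-norm. For $\ell_{1+\alpha}$, the direction $v(g)$ is proportional to $\mathrm{sgn}(g)|g|^\alpha$.

For $\lambda>0$ and $\rho\ge0$, let $\mathcal F(\lambda,\rho)$ be the class of $f\in C^2(\mathbb R^d)$ such that
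$$v^\top\nabla^2f(x)\,v\le\lambda\quad\text{for } v=v(\nabla f(x)),\text{ whenever }\nabla f(x)\ne0, \tag{3}$$
$$u^\top\nabla^2f(x)\,u\ge-\rho\|u\|^2\quad\text{for all }x,u. \tag{4}$$
Convex functions have $\rho=0$. We write $K=\lambda+\rho$. By example (1), the sharpness is not bounded by any function of $K$. Nevertheless, the gradient cannot change abruptly.

**Theorem 1.** *Let the norm be $\alpha$-regular and let $f\in\mathcal F(\lambda,\rho)$. For all $x,x'$, with $g=\nabla f(x)$ and $g'=\nabla f(x')$,*
$$\alpha^2\|g-g'\|_*^3\le84K\,\|x-x'\|\,\max\{\|g\|_*,\|g'\|_*\}^2 .$$

The idea is that, by (3), the steepest descent flow keeps its slope over a long distance, however much it bends. If two nearby gradients were very different, the average of their tangent planes would be too flat to lie below this flow. Example (1) shows that the Hölder exponent $1/3$ is optimal.

The theorem gives a descent lemma in terms of the two quantities of [1], gradient correlation and directional sharpness.

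**Theorem 2 (Descent lemma).** *In the setting of Theorem 1, suppose that $\|u\|\le1$ and $\langle g,u\rangle\ge\gamma\|g\|_*$, where $0<\gamma\le1$. Then*
$$f(x-su)\le f(x)-\frac{\gamma s}{2}\|g\|_*\qquad\text{for }0\le s\le\frac{\alpha^2\gamma^3\|g\|_*}{1512K}.$$
*Conditions (3) and (4) are needed only within distance $\|g\|_*/K$ of $x$.*

For convex $f$ and $u=v(g)$, the Taylor expansion promises a decrease of $\|g\|_*^2/(2\lambda)$, and a fraction of order $\alpha^2$ of it is always realized. The factor $\alpha^2$ is optimal already in two dimensions (Appendix A). We have not optimized the numerical constants.

### 3.2 Rates for SGD and Nesterov's Method

Throughout, $\Delta$ bounds the difference between the initial loss and $\inf f$.

**Theorem 3.** *Let $f\in\mathcal F(\lambda,\rho)$ for the Euclidean norm.*

*(a) SGD with unbiased gradients of variance at most $\sigma^2$ and learning rate $\eta\le1/(4K)$ satisfies*
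$$\frac1T\sum_{t<T}\mathbb E\|\nabla f(x_t)\|_2^2\le\frac{8\Delta}{\eta T}+4K\eta\sigma^2 .$$

*(b) If $f$ is convex with a minimizer $x^*$, Nesterov's method with $\eta=1/(1512\lambda)$ satisfies*
$$f(x_T)-f(x^*)\le\frac{3024\,\lambda\|x_0-x^*\|_2^2}{T^2}.$$

After tuning $\eta$, part (a) gives the complexity $O(K\Delta/\varepsilon^2+K\Delta\sigma^2/\varepsilon^4)$. Since $\mathcal F(L,L)$ contains every $L$-smooth $C^2$ function, the theorem recovers the rates of [3, 4] up to constants. By the lower bounds for smooth functions [19, 25], neither rate can be improved as a function of $K$.

## 4 Coordinate-wise Directions

### 4.1 The Sign and Clipped Directions Can Mislead

The sign direction is the limit $\alpha\to0$, where Theorem 2 says nothing. This is a real obstruction, and it affects clipping too. Following [1], let $\mathrm{clip}_k(g)$ clip the coordinates of $g$ at their $(k+1)$-st largest magnitude.

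In our lower bounds an algorithm starts from $0$, may query any points, and receives $f$ and all its derivatives at each query. Its output counts as a query.

**Theorem 4.** *Let $1\le k<d$. For every deterministic algorithm there is a smooth convex $f$ on $\mathbb R^d$, with $\inf f=0$ and $f(0)\le1$, that has the following properties.*

1. *At every $x$, let $v$ be either $\mathrm{sgn}(\nabla f(x))$ or $\mathrm{clip}_k(\nabla f(x))$, scaled so that $\|v\|_\infty=1$. Then $v^\top\nabla^2f(x)v\le1$ and $\langle\nabla f(x),v\rangle\ge0.99\|\nabla f(x)\|_1$.*
2. *The first $\min\{k,d-k\}$ queries all have $f\ge1/2$ and $\|\nabla f\|_1\ge1/3$.*

At each of these queries, the Taylor expansion predicts that one step will remove a constant fraction of the initial gap. When a constant fraction of the coordinates is clipped, halving that gap in fact takes $\Omega(d)$ queries.

### 4.2 A Softened Sign Controls Adam

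A small change of direction repairs the measurement. Take $\alpha=1/\ln d$. Up to a common scale, $\mathrm{sgn}(g)|g|^\alpha$ is within a factor $e^2$ of $\mathrm{sgn}(g)$ on every coordinate with $|g_i|\ge\|g\|_\infty/d^2$.

**Theorem 5.** *Let $d\ge3$, and let $f\in\mathcal F(\lambda,\rho)$ for the norm whose dual is $\ell_{1+1/\ln d}$. Run full-batch Adam with bias correction, learning rate $\eta$, parameters $0\le\beta_1<\sqrt{\beta_2}<1$, and denominator offset $\epsilon_0\ge0$. Then*
$$\frac1T\sum_{t=1}^T\|\nabla f(x_t)\|_1\le C_\beta\Big(\frac{\Delta}{\eta T}+\eta K\ln^2d+d\epsilon_0\Big),$$
*where $C_\beta$ depends only on $\beta_1$ and $\beta_2$.*

For tuned $\eta$ and negligible $\epsilon_0$, Adam finds a point with $\|\nabla f\|_1^2=O(K\Delta\ln^2d/T)$. Gradient descent finds one with $\|\nabla f\|_2^2=O(K\Delta/T)$, with its own value of $K$. When negative curvature does not dominate, each guarantee is set by the directional sharpness in the corresponding geometry. Under the hypothesis of Theorem 5, Theorem 2 also covers sign steps with $\gamma=1/e$ and nonzero clipped steps with $\gamma=k/(ed)$.

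## 5 Unbounded Negative Curvature

One might expect condition (4) to be unnecessary, since negative curvature only helps in the usual descent lemma. Moreover, under (3) alone, every point has a neighbor within distance $\|\nabla f\|_2/\lambda$ whose loss is lower by $\|\nabla f\|_2^2/(2\lambda)$ (Lemma 1). However, such neighbors can be exponentially hard to find.

**Theorem 6 (informal).** *Consider smooth functions whose directional sharpness along the gradient is at most $\lambda$ everywhere. Finding a point with $\|\nabla f\|_2\le\varepsilon$ requires $2^{\Omega(\lambda\Delta/\varepsilon^2)}$ queries. This holds for all deterministic algorithms, and for randomized algorithms whose queries lie in any prescribed ball.*

The hard functions have sharpness $L\le2^{O(\lambda\Delta/\varepsilon^2)}\lambda$. Hence the theorem also excludes every bound of the form $\mathrm{poly}(\lambda\Delta/\varepsilon^2)\,(L/\lambda)^{o(1)}$. Line searches and Hessian information do not help.

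The construction has three parts. First, we build a function $h$ with $J$ length scales and a gradient of constant size, on which leaving a bounded range of values takes $2^J$ queries. Second, we add a nearly concave function of other variables. It makes the gradient norm increase along the gradient flow at every point that the algorithm can reach, so the directional sharpness there is not positive.

The third part enforces (3) at the points that the algorithm cannot reach. Forward in time, the flow runs down a ramp on which the scales of $h$ are removed one by one. This costs a slope of only $O(\sqrt J)$. Backward in time, the flow climbs a ridge, which we wind into a spiral so that the slope along it is nearly constant. Flattening the bottom of the ramp then gives $\lambda=O(J)$. Appendix C contains the formal statement and proof.

## 6 Conclusion

Directional sharpness determines convergence rates when the negative curvature is bounded and the direction is steepest descent for a regular norm. It fails to do so for the sign direction, and it fails exponentially when negative curvature is unrestricted. For experiments such as those of [1], this suggests measuring curvature along the softened sign and reporting negative curvature as well.

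Our hypotheses concern neighborhoods rather than a single trajectory, and we do not prove that transformers satisfy them. Theorem 5 covers only full-batch Adam. We also leave open whether a bound on the absolute value of the directional sharpness can replace condition (4).

## A Proofs for Section 3

**Lemma 1.** *Assume (3). For every $x$ and $r\ge0$ there is $y$ with $\|y-x\|\le r$ and*
$$f(y)\le f(x)-r\|\nabla f(x)\|_*+\lambda r^2/2 .$$

*Proof.* Let $G=\|\nabla f(x)\|_*$, and assume $G>0$. The map $v$ is continuous, as it is the gradient of a differentiable convex function. By Peano's theorem, $y'=-v(\nabla f(y))$ with $y(0)=x$ has a solution that continues as long as $\nabla f(y)\ne0$. Along it,
$$\tfrac{d}{ds}\|\nabla f(y)\|_*=-v^\top\nabla^2f(y)\,v\ge-\lambda,\qquad \tfrac{d}{ds}f(y)=-\|\nabla f(y)\|_* .$$
So this unit-speed curve extends to $s=G/\lambda$, and $f(y(s))\le f(x)-Gs+\lambda s^2/2$. Take $s=\min\{r,G/\lambda\}$, noting that $G/\lambda$ minimizes the right side. ∎

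**Proof of Theorem 1.** Assume $G=\|g\|_*\ge\|g'\|_*$ and $D=\|g-g'\|_*>0$. Put $\delta=\|x-x'\|$ and $r=8G\delta/(\alpha D)$. Since $D\le2G$, we have $r\ge4\delta$. Take $y$ from Lemma 1. By (4),
$$\begin{aligned}
f(y)&\ge f(x)+\langle g,y-x\rangle-\rho r^2/2,\\
f(y)&\ge f(x')+\langle g',y-x'\rangle-\rho(r+\delta)^2/2,\\
f(x')&\ge f(x)+\langle g,x'-x\rangle-\rho\delta^2/2 .
\end{aligned}$$
Adding these inequalities and using Lemma 1 gives
$$2rG-\lambda r^2\le2f(x)-2f(y)\le r\|g+g'\|_*+D\delta+\rho(r^2+r\delta+\delta^2).$$
By (2), $\|g+g'\|_*\le2G-\alpha D^2/(4G)$. Our choice of $r$ makes $r\alpha D^2/(4G)=2D\delta$. Therefore
$$D\delta\le\tfrac{21}{16}Kr^2=\frac{84KG^2\delta^2}{\alpha^2D^2}.\qquad∎$$

**Proof of Theorem 2.** Let $G=\|g\|_*>0$ and $s_0=\alpha^2\gamma^3G/(1512K)$. Suppose that $\|\nabla f(x-su)-g\|_*=\gamma G/2$ for some $s<s_0$. Theorem 1 gives $\alpha^2(\gamma G/2)^3\le84Ks(3G/2)^2$, that is, $s\ge s_0$. This is a contradiction. By continuity, $\langle\nabla f(x-su),u\rangle\ge\gamma G/2$ on $[0,s_0]$, and we integrate. This application of Theorem 1 uses $r\le24s_0/(\alpha\gamma)$, so it involves only points within distance $G/K$ of $x$. ∎

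**Optimality of the factor $\alpha^2$.** Fix a smooth convex $\psi$ with $\psi=0$ on $(-\infty,-1]$ and $\psi'=1$ on $[1,\infty)$. Let $f=x_2+\psi(x_1-x_2)$, with dual norm $\ell_{1+\alpha}$. The gradient is $(p,1-p)$, where $p=\psi'$. We use the elementary fact that for functions on $\mathbb R$,
$$\varphi\ge0\text{ and }|\varphi''|\le C\quad\Longrightarrow\quad|\varphi'|\le\sqrt{2C\varphi}. \tag{5}$$
It gives $\psi''\le C\sqrt{\min\{p,1-p\}}$. The directional sharpness is therefore at most
$$4\psi''\,(p^\alpha-(1-p)^\alpha)^2\le4\alpha^2\psi''\ln^2\frac p{1-p}\le C'\alpha^2=:\lambda .$$
At $x=(1,0)$ we have $g=v(g)=(1,0)$. No step along this direction decreases $f$ by more than $\psi(1)\le2=2C'\alpha^2\|g\|_*^2/\lambda$.

**Proof of Theorem 3.** (a) Let $E(x)=\min_y\{f(y)+\frac K2\|y-x\|_2^2\}$, with minimizer $\hat x$, and let $g=\nabla f(x)$. Optimizing $r$ in Lemma 1 gives
$$f(x)-E(x)\ge\frac{\|g\|_2^2}{2(\lambda+K)}\ge\frac{\|g\|_2^2}{4K}.$$
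By (4) and $K\ge\rho$, we have $\langle g,x-\hat x\rangle\ge f(x)-E(x)$. Using $\hat x_t$ as a candidate in $E(x_{t+1})$,
$$\begin{aligned}\mathbb E[E(x_{t+1})\mid x_t]&\le E(x_t)-\eta K\langle g_t,x_t-\hat x_t\rangle+\tfrac12K\eta^2(\|g_t\|_2^2+\sigma^2)\\&\le E(x_t)-\tfrac\eta8\|g_t\|_2^2+\tfrac12K\eta^2\sigma^2 .\end{aligned}$$
Sum over $t$ and use $\inf f\le E\le f$.

(b) Set $A_0=0$ and $z_0=x_0$, and define $a_t>0$ by $a_t^2=\eta A_{t+1}$ and $A_{t+1}=A_t+a_t$. The method is
$$y_t=\frac{A_tx_t+a_tz_t}{A_{t+1}},\qquad x_{t+1}=y_t-\eta g_t,\qquad z_{t+1}=z_t-a_tg_t,$$
where $g_t=\nabla f(y_t)$. Theorem 2 gives $f(x_{t+1})\le f(y_t)-\eta\|g_t\|_2^2/2$. As noted in [5], the usual proof needs nothing more. With $f^*=f(x^*)$, convexity gives
$$A_{t+1}(f(x_{t+1})-f^*)-A_t(f(x_t)-f^*)\le a_t\langle g_t,z_t-x^*\rangle-\tfrac12a_t^2\|g_t\|_2^2 .$$
The right side equals $\frac12\|z_t-x^*\|_2^2-\frac12\|z_{t+1}-x^*\|_2^2$. Sum over $t$ and use $A_T\ge\eta T^2/4$. ∎

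## B Proofs for Section 4

**Proof of Theorem 4.** Let $n=\min\{k,d-k\}$, $\delta=1/(20n)$ and $\phi(t)=\ln(1+e^t)$. Let $\xi_1,\dots,\xi_n$ be independent, with a fixed smooth density supported in $[0,\delta]$. For an ordering $i_1,\dots,i_n$ of $\{1,\dots,n\}$ and signs $s_1,\dots,s_n$, define
$$U(x)=\mathbb E\max_{t\le n}\{s_{i_t}x_{i_t}-2(t-1)\delta+\xi_t\},\qquad u=U+\tau\sum_{i>n}\phi(x_i),\qquad f=\phi(u).$$
Here $\tau>0$ is small in terms of $n$ and $d$. The function $f$ is smooth and convex, with $\inf f=0$ and $f(0)\le1$.

*Property 1.* For $i\le n$ we have $\partial_iU=s_ip_i$, where $p(x)$ is a probability vector. Extend $s$ by zeros. Then $U(x+ts)=U(x)+t$, so $\nabla^2U\,s=0$. The third derivatives of $U$ are bounded by a constant $C_n$, so (5) gives $\partial_{ii}U\le\sqrt{2C_np_i}$.

At most $n\le k$ entries of $\nabla u$ exceed $\tau$ in magnitude, and at least $d-n+1\ge k+1$ are nonzero. So the clipping threshold of $\nabla u$ lies in $(0,\tau]$. For both choices of $v$, it follows that $v_i=s_i$ whenever $p_i>\tau$. Since $\nabla^2U\succeq0$,
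$$v^\top\nabla^2Uv=(v-s)^\top\nabla^2U(v-s)\le\Big(2\sum_{i:\,p_i\le\tau}\sqrt{\partial_{ii}U}\Big)^2\le4n^2\sqrt{2C_n\tau}.$$
Also $1-n\tau\le\langle\nabla u,v\rangle\le\|\nabla u\|_1\le1+d\tau$. As $0<\phi'\le1$ and $\phi''\le1/4$, Property 1 holds for small $\tau$.

*Property 2.* At the $t$-th query $x$, choose an unused index $i_t\le n$ that maximizes $|x_{i_t}|$, and choose its sign so that $s_{i_t}x_{i_t}=|x_{i_t}|$. At $x$, every later term of the maximum is at least $\delta$ below the $t$-th term. So $f$ is determined near $x$ by the choices already made. Finally $u(x)\ge-2n\delta=-0.1$. Thus $f(x)\ge\phi(-0.1)>1/2$ and $\|\nabla f(x)\|_1\ge\phi'(-0.1)>1/3$. ∎

**Proof of Theorem 5.** Let $0<\theta\le1/2$. If $\|g-g'\|_*>\theta\|g\|_*$, the maximum in Theorem 1 is at most $\frac3{2\theta}\|g-g'\|_*$. So in all cases
$$\|g-g'\|_*\le\theta\|g\|_*+\frac{189K\|x-x'\|}{\alpha^2\theta^2}.$$
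For $\alpha=1/\ln d$ we have $\|g\|_*\le\|g\|_1\le e\|g\|_*$ and $\|x\|\le e\|x\|_\infty$. Hence
$$\|g-g'\|_1\le e\theta\|g\|_1+189e^2\theta^{-2}K\ln^2d\;\|x-x'\|_\infty. \tag{6}$$

Adam sets $x_{t+1}=x_t-\eta u_t$, where coordinate-wise, with $0/0=0$,
$$u_t=\frac{m_t}{\sqrt{v_t}+\epsilon_0},\qquad m_t=\sum_{s\le t}a_{t,s}g_s,\qquad v_t=\sum_{s\le t}b_{t,s}g_s^2 .$$
Both sets of weights sum to one. They satisfy $a_{t,s}\le\beta_1^{t-s}$ and $(1-\beta_2)\beta_2^{t-s}\le b_{t,s}\le\beta_2^{t-s}$. By Cauchy–Schwarz, $\|u_t\|_\infty\le B:=[(1-\beta_2)(1-\beta_1^2/\beta_2)]^{-1/2}$.

In each coordinate,
$$g_tu_t=|g_t|+\mathrm{sgn}(g_t)\big[(|g_t|-\sqrt{v_t}-\epsilon_0)u_t+m_t-g_t\big].$$
The triangle inequality gives $\big|\sqrt{v_t}-|g_t|\big|\le\sum_s\sqrt{b_{t,s}}\,|g_s-g_t|$. Summing over coordinates,
$$\langle g_t,u_t\rangle\ge\|g_t\|_1-Bd\epsilon_0-\sum_{s\le t}\big(\beta_1^{t-s}+B\beta_2^{(t-s)/2}\big)\|g_s-g_t\|_1 .$$
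Apply (6) at $x_t$ to each $x_s$, using $\|x_s-x_t\|_\infty\le\eta B(t-s)$, and to the points of the segment $[x_t,x_{t+1}]$. For a constant $C$ depending only on $\beta_1$ and $\beta_2$, we obtain
$$f(x_{t+1})\le f(x_t)-\eta(1-C\theta)\|g_t\|_1+C\theta^{-2}\eta^2K\ln^2d+\eta Bd\epsilon_0 .$$
Choose $\theta=\min\{1/2,1/(2C)\}$ and sum over $t$. ∎

## C The Exponential Lower Bound

**Theorem 6.** *There are absolute constants $c,C>0$ with the following property. Let $N=\lambda\Delta/\varepsilon^2\ge C$. For every deterministic algorithm there is a smooth $f$ on $\mathbb R^d$, with $d\le2^{CN}$, such that*
$$f(0)-\inf f\le\Delta,\qquad\nabla f^\top\nabla^2f\,\nabla f\le\lambda\|\nabla f\|_2^2,\qquad\|\nabla^2f\|_2\le2^{CN}\lambda$$
*hold everywhere, and the first $2^{cN}$ queries all have $\|\nabla f\|_2>\varepsilon$. For a randomized algorithm whose queries have norm at most $R$, the same holds with probability at least $0.9$, except that $d$ must be large enough in terms of $R,\lambda,\Delta,\varepsilon$.*

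In this appendix all norms are Euclidean or operator norms, and $c,C$ are absolute constants that may change from line to line. We write
$$\mathcal Df=\nabla f^\top\nabla^2f\,\nabla f .$$
Fix a smooth nonincreasing $\chi$ with $\chi=1$ on $(-\infty,1]$ and $\chi=0$ on $[2,\infty)$. A function is a *zero chain* if, for every $k\ge0$, its gradient at a point supported on the first $k$ coordinates is supported on the first $k+1$.

### C.1 A Long Chain with Few Scales

**Lemma 2.** *There are absolute constants $B\ge1$ and $\Gamma\ge4$ with the following property. For $J\ge1$, let $n=2^J$ and $b_j=\Gamma^{-j}$. There are smooth functions $h_0,\dots,h_J$ on $\mathbb R^n$ with*
$$1/B\le\|\nabla h_j\|\le B,\quad\|D^2h_j\|\le B/b_j,\quad\|D^3h_j\|\le B/b_j^2,\quad|h_{j+1}-h_j|\le Bb_j .$$
*Moreover, $h_J$ is a zero chain, $h_J(0)\le B$, and $h_J\ge-B$ on $\{x_n=0\}$.*

*Proof.* **Funnels.** Fix a smooth convex $\nu_0$ with $\nu_0=0$ on $(-\infty,0]$ and $\nu_0(1)=2$. For small $\theta>0$, let $\nu(t)=\nu_0((t-1+\theta)/\theta)$. Given a unit vector $e$, write $x=se+x_\perp$ with $x_\perp\perp e$, put $t=s/\|x\|$, and define
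$$W_e(x)=\|x\|\nu(t),\qquad N_e(x)=\|x\|-W_e(x).$$
The function $W_e$ is supported in the cone $\mathcal C_e=\{s\ge(1-\theta)\|x\|\}$. The *funnel* $N_e$ is smooth away from $0$ and has three properties.

- (F1) $N_e(se)=-s$ for all real $s$.
- (F2) Its derivative with respect to $\|x_\perp\|$ is $(1-\nu+t\nu')\|x_\perp\|/\|x\|$. By convexity of $\nu$, this is at least $\|x_\perp\|/\|x\|$.
- (F3) $\|\nabla N_e\|^2=(1-\nu)^2+(1-t^2)\nu'^2\ge1/4$ for small $\theta$. Indeed, where $1/2<\nu<3/2$, we have $1-t\ge c\theta$ and $\nu'\ge1/(2\theta)$.

**Removing the apex.** Define
$$T_e(x)=-s+(1-\chi(2\|x\|))(N_e(x)+s)+\chi(2\|x\|)\|x_\perp\|^2/2 .$$
This function is smooth and equals $N_e$ for $\|x\|\ge1$. By (F1) and (F2), $N_e+s\ge\|x_\perp\|^2/2$ in the unit ball. So off the axis, $T_e$ has positive derivative with respect to $\|x_\perp\|$. On the axis it equals $-s$. Hence it has no critical point.

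**Splitting the apex in two.** Let $e'\perp e$ be a unit vector, $p=\langle x,e'\rangle$, $\tau=1-\chi(4p)$, and $E=\|x-e'\|-1-\|x\|$. Define
$$\Pi(x)=\|x\|+\chi(\|x\|/R_1)\,\tau E-(1-\tau)W_{e'}(x)-W_e\big(x-\chi(\|x\|/R_2)e'\big).$$
We choose $R_1$ large, then $\theta$ small, then $R_2\ge2R_1$ large. In particular, we make $\theta$ so small that $p>1/2$ on $(e'+\mathcal C_e)\cap\{\|x\|\le2R_1\}$.

The function $\Pi$ is smooth away from $0$ and $e'$. It equals $N_{e'}$ near $0$, equals $N_e(x-e')-1$ near $e'$, and equals $N_e$ for $\|x\|\ge2R_2$. We check that its gradient never vanishes.

- Let $\|x\|<R_1$. Near a point of $e'+\mathcal C_e$ we have $\Pi=N_e(x-e')-1$, and (F3) applies. Elsewhere $\Pi=(1-\tau)N_{e'}+\tau(\|x-e'\|-1)$. Off the line $\mathbb Re'$, this has positive derivative with respect to the distance from the line. On the line it equals $|p-1|-1$.
- Let $R_1\le\|x\|\le R_2$. Here $(1-\tau)W_{e'}=0$, $|E|\le2$ and $\nabla E=O(1/R_1)$. On $e'+\mathcal C_e$ we get $\nabla\Pi=\nabla N_e(x-e')+O(1/R_1)$. Elsewhere $\nabla\Pi=x/\|x\|+O(1/R_1)$, plus a multiple of $e'$ that appears only when $1/4\le p\le1/2$. In that case the component of $x/\|x\|$ orthogonal to $e'$ has norm at least $1/2$. The implied constants do not depend on $\theta$.
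- Let $\|x\|\ge R_2$. Then $\nabla\Pi=\nabla N_e(x)+O_\theta(1/R_2)$.

Replace $\Pi(x)$ by $\Pi(2R_2x)/(2R_2)$. Its apexes are now $0$ and $P=e'/(2R_2)$, and it equals $N_e$ for $\|x\|\ge1$. Choose $\Gamma\ge4$ so that the balls of radius $2/\Gamma$ about the apexes are disjoint, lie in the unit ball, and lie in the regions where $\Pi$ is a funnel up to translation and an additive constant.

**Recursion.** Let $I$ be a dyadic interval of indices, and let $e$ be the basis vector of its last index. Put $G_0^I=T_e$. For $1\le j\le\log_2|I|$, split $I$ into halves $I'$ and $I''$, let $e'$ be the basis vector of the last index of $I'$, and put
$$G_j^I(x)=\begin{cases}\Gamma^{-1}G_{j-1}^{I'}(\Gamma x),&\|x\|<1/\Gamma,\\ \Pi(P)+\Gamma^{-1}G_{j-1}^{I''}(\Gamma(x-P)),&\|x-P\|<1/\Gamma,\\ \Pi(x),&\text{otherwise.}\end{cases}$$
All these functions are defined on $\mathbb R^n$. By induction $G_j^I=N_e$ for $\|x\|\ge1$. So the formulas agree on the annuli of radii $1/\Gamma$ and $2/\Gamma$, and $G_j^I$ is smooth. Set $h_j=G_j^{\{1,\dots,n\}}$.

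The functions $T_e$ and $\Pi$ depend only on $\|x\|$, $\langle x,e\rangle$ and $\langle x,e'\rangle$. Their gradient norms and their derivatives up to order three can therefore be computed in dimension six. Compactness and homogeneity give absolute bounds on these derivatives and a positive lower bound on the gradient, for $T_e$ everywhere and for $\Pi$ outside the two balls. Also $|G_1^I-G_0^I|\le C$. The displayed bounds follow by scaling and induction. The bounds on the values follow, after enlarging $B$, because $h_J=\|x\|$ when $x_n=0$ and $\|x\|\ge1$.

**The chain property.** For $i\notin I$, the function $G_j^I$ is even in $x_i$, so $\partial_iG_j^I=0$ when $x_i=0$. Now let $|I|=2^j$, and let $i\in I$ with $i>\min I$. Suppose that $x_l=0$ for all $l\in I$ with $l\ge i-1$. We show by induction on $j$ that $\partial_iG_j^I(x)=0$. For $j=0$ there is no such $i$.

In the first ball, use induction if $i\in I'$ and evenness if $i\in I''$. In the second ball $p\ne0$, which forces $i>\min I''$, and induction applies. Outside both balls, the $W_e$ term vanishes near $x$ because $\langle x,e\rangle=0$. So $\Pi$ depends locally only on $p$ and $\|x\|$, and only on $\|x\|$ if $p=0$. This gives $\partial_i\Pi(x)=0$, whether or not $i$ is the index of $e'$. ∎

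### C.2 A Chain with Negative Directional Sharpness

**Lemma 3.** *For $n\ge2$ and $0<\ell\le1$ there is a smooth zero chain $Q$ on $\mathbb R^n$ with*
$$Q\ge-11,\quad Q(0)\le0,\quad\|\nabla Q\|\le10,\quad\nabla^2Q\preceq CI,\quad\|D^2Q\|+\|D^3Q\|\le C/\ell^2,$$
*such that $\mathcal DQ(z)\le C-c/(n^9\ell)$ whenever $|z_n|\le\ell/2$.*

*Proof.* Fix smooth even convex functions $\phi$ and $V$, both affine on $[2,\infty)$. Require $\phi(t)=t^2/2$ and $V(t)=0$ on $[-1,1]$, $|\phi'|\le2$, and $V'=5$ on $[2,\infty)$. With $\kappa=1/(8n^2)$ and the convention $z_0=1$ in $F$, let
$$F(z)=\sum_{i=1}^n\big[\phi(z_i-z_{i-1})+\kappa\phi(z_i)\big],\qquad Q(z)=-\frac\ell nF(z/\ell)+\frac1n\sum_{i=1}^nV(z_i).$$
The function $F$ is a convex zero chain with $F(0)=1/2$ and $|\partial_iF|\le5$. Also $V(t)\ge5|t|-10$. This gives every claim except the last.

Suppose that $|z_n|\le1/2$, and let $j\ge0$ be the last index with $|z_j|\ge1$. We claim that $|\partial_iF(z)|\ge\kappa$ for some $i>j$. If not, put $p_i=\phi'(z_i-z_{i-1})$ and $p_{n+1}=0$. For $i>j$ we get $|p_i-p_{i+1}|\le2\kappa$, hence $|p_i|\le2n\kappa<1$, hence $|z_i-z_{i-1}|\le2n\kappa$. Then $|z_j|\le1/2+2n^2\kappa<1$, a contradiction.

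Apply the claim to $z/\ell$. It gives an index $i$ with $|z_i|<\ell$ and $|\partial_iQ|\ge\kappa/n$. For this index, $\nabla^2Q\preceq CI-\frac{\kappa}{n\ell}e_ie_i^\top$. Thus $\mathcal DQ\le C-\kappa^3/(n^3\ell)$. ∎

### C.3 The Ramp and the Spiral

Write $h=h_J$, $b=b_J$ and $\Lambda=1/b\ge n$. We choose a large constant $C_1$, and then $M=C_2\sqrt J$ with $C_2$ a large constant. After that we choose $\ell$, $u$, $1/\omega$ and $\delta$, in this order, each a sufficiently large fixed power of $b$.

We write "poly" for a quantity bounded by a fixed power of $\Lambda$ that does not depend on the parameters still to be chosen. In this subsection and the next, the constants $c,C$ do not depend on $C_1$ or $C_2$.

**The ramp.** Let
$$\sigma(t)=\Big(1+3C_1M\ln\big(1+\tfrac t{Mb}\big)\Big)^{1/3},\qquad\text{so that}\qquad\sigma'\sigma^2=\frac{C_1}{b+t/M}\quad\text{on }[0,3M]. \tag{7}$$
Since $\ln\Lambda=O(J)$, a large $C_2$ gives $\sigma(3M)\le M/4$. Extend $\sigma$ to a smooth nondecreasing function that is constant beyond $3M+1$ and at most $M/2$.

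Take $Q$ from Lemma 3, with $\ell$ so small that $\mathcal DQ\le-B^3\Lambda-2$ on $\{|z_n|\le\ell/2\}$. Define a smooth convex $m$ by $m=0$ on $(-\infty,u/2]$ and $m'(t)=(1-\chi(2t/u))\sigma(t)$ for $t>0$. Then $m'=\sigma$ on $[u,\infty)$. For $X=(x,z,w)\in\mathbb R^n\times\mathbb R^n\times\mathbb R$, put
$$t(X)=w+3u\big(1-\chi(4|z_n|/\ell)\big),\qquad q(X)=h(x)+Q(z)-m(t(X)).$$
We have $\nabla t=e_w+O(u/\ell)$ and $\|\nabla^2t\|=O(u/\ell^2)$. For small $u$ we have $\sigma(3u)\le2$. Hence $\|\nabla q\|\ge1/B$ everywhere, and $\|\nabla q\|\le B_1:=B+14$ on $\{w\le0\}$. Also, for small $u$,
$$\mathcal Dq\le B^3\Lambda+\mathcal DQ+2-m''(t)\langle\nabla t,\nabla q\rangle^2 .$$
It follows that
$$\mathcal Dq\le C\Lambda\ \text{ everywhere},\qquad\mathcal Dq\le0\ \text{ if }-2u\le w\le Mb. \tag{8}$$
For the second claim, if $|z_n|\le\ell/2$, use the choice of $\ell$. Otherwise $t=w+3u\in[u,2Mb]$ and $\langle\nabla t,\nabla q\rangle=-m'$. By (7), $m''m'^2\ge C_1\Lambda/3$, which dominates the other terms.

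**The spiral.** Let $\beta(w)=\chi(w/u+3)$. It equals $1$ for $w\le-2u$ and $0$ for $w\ge-u$. Define
$$a=\beta(w)\sqrt{4B^2-\|\nabla q\|^{-2}},\qquad\zeta(X)=\frac a\omega(\cos\omega q,\ \sin\omega q).$$
On $\{w\le0\}$, the derivatives of $q$ of orders one to three and those of $a$ up to order two are at most poly. So for large $\omega$,
$$\|\zeta\|\le2B/\omega,\qquad\|D\zeta\|\le C,\qquad\|D^2\zeta\|\le C\omega .$$
For $y\in\mathbb R^2$, let
$$Y=y-\chi(\omega\|y\|/C_3)\,\zeta(X),\qquad r=\|Y\|.$$
Here $C_3\ge10B$ is a constant large enough that $\|D_yY-I\|\le1/2$. Since $\|D^2Y\|\le C\omega$ and the norm is convex, wherever $r>0$ we have
$$1/2\le\|\nabla r\|\le C,\qquad\nabla^2r\succeq-C\omega I. \tag{9}$$
Put $r_1=4B_1/\omega^2$ and $r_2=(2C_3+3B)/\omega$. Near a point with $r\le r_1$ we have $Y=y-\zeta$. Near a point with $r\ge r_2$, or with $w>-u$, we have $Y=y$.

For a large constant $C_4$, define a smooth convex $\Phi$ on $[0,\infty)$ by $\Phi(0)=\Phi'(0)=0$ and
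$$\Phi''(r)=\omega^2\chi(r/r_1)+(1-\chi(r/r_1))\big[C_4\omega\chi(r/r_2)\Phi'(r)+\sigma'(r)\big].$$
Grönwall's inequality gives $\Phi'\le C$ on $[0,2r_2]$. So $\Phi'\le C+\sigma\le M$ everywhere. For large $\omega$, we also have
$$\begin{aligned}&\Phi=\omega^2r^2/2&&\text{on }[0,r_1],\\&\Phi'\ge4B_1,\quad\Phi''\ge C_4\omega\Phi'&&\text{on }[r_1,r_2],\\&\Phi'\ge\sigma,\quad\Phi''\ge\sigma'&&\text{on }[r_2,\infty).\end{aligned} \tag{10}$$

**The function.** Finally, we remove the scales of $h$ as $w$ or $\|y\|$ grows. Let
$$H=h_0(x)+\sum_{j<J}\chi\Big(\frac w{Mb_j}\Big)\chi\Big(\frac{\|y\|}{Mb_j}\Big)\big(h_{j+1}(x)-h_j(x)\big),$$
$$f_0(X,y)=H+Q(z)-m(t)-\Phi(r).$$
This function is smooth, because $\Phi$ is quadratic near $0$.

### C.4 Bounding the Directional Sharpness

**Lemma 4.** *Everywhere, $c\le\|\nabla f_0\|\le CM$, $\ \mathcal Df_0\le C$, and $\|\nabla^2f_0\|\le\mathrm{poly}$.*

*Proof.* The Hessian bound follows from the definitions. The upper bound on the gradient follows from $m',\Phi'\le M$, from (9), and from the bound on $\nabla H$ in Case 1. For the other claims, write $g=\nabla f_0$ and $s=\max\{w,\|y\|\}/M$.

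**Case 1: $s\ge b$.** Here $r=\|y\|$ locally. Let $j$ be the first index with $b_j\le s$. Since $\Gamma\ge4$, the cutoff products in $H$ are locally $1$ for smaller indices and $0$ for larger ones. By Lemma 2, as a function of $(x,w/M,y/M)$, the function $H$ has gradient at most $C$ and Hessian at most $C/b_j\le C/\min\{s,1\}$.

It follows that $\|g_x\|,\|g_z\|\le C$ and $|g_w|,\|g_y\|\le2M$. So $g$ has bounded length in the rescaled variables, and
$$\mathcal Df_0\le\frac C{\min\{s,1\}}-m''(t)\langle\nabla t,g\rangle^2-g_y^\top\nabla_y^2\Phi(\|y\|)\,g_y .$$
Both subtracted terms are nonnegative.

If $w=Ms$, then $\langle\nabla t,g\rangle=-\sigma(t)+O(1/M)$. If $\|y\|=Ms$, then $g_y$ is radial, with component $-\Phi'(\|y\|)+O(1/M)$. In both cases $\|g\|\ge c$. If $s>2$, we already have $\mathcal Df_0\le C$. If $s\le2$, then (7) and (10) show that one of the subtracted terms is at least $C_1/(12s)$. A large $C_1$ then gives $\mathcal Df_0\le0$.

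In the remaining cases $s<b$, so locally $H=h$ and $f_0=q-\Phi(r)$.

**Case 2: $w>-u$ or $r>r_2$.** Again $r=\|y\|$ locally. So $\|g\|\ge1/B$ and $\mathcal Df_0=\mathcal Dq-\Phi''\Phi'^2$. If $w>-u$, this is at most $0$ by (8). If $r>r_2$, it is at most $C\Lambda-C_1\Lambda/2\le0$ by (7), (8) and (10).

**Case 3: $w\le-u$ and $r_1\le r\le r_2$.** We have $g=\nabla q-\Phi'\nabla r$ and $\Phi'\|\nabla r\|\ge2B_1\ge2\|\nabla q\|$. Therefore $\|g\|\ge B_1$ and $|\langle\nabla r,g\rangle|\ge\|g\|/6$. Using (9), (10) and $\|\nabla^2q\|\le\omega$,
$$\mathcal Df_0\le\big(\omega+C\omega\Phi'-\Phi''/36\big)\|g\|^2\le0$$
once $C_4$ is large in terms of the constant in (9).

**Case 4: $w\le-u$ and $r<r_1$.** Here $f_0=q-\omega^2\|y-\zeta\|^2/2$. Put $\mu=\omega^2(y-\zeta)$, so that $\|\mu\|\le4B_1$, and put $S=D\zeta$. Then $g_y=-\mu$ and $g_X=\nabla q+S^\top\mu$. Since $\nabla q=g_X+S^\top g_y$, we have $\|g\|\ge c$. Differentiating again,
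$$\mathcal Df_0=\mathcal E(\mu)-\omega^2\|\mu+Sg_X\|^2,\qquad\mathcal E(\mu)=g_X^\top\nabla^2q\,g_X+\langle\mu,D^2\zeta[g_X,g_X]\rangle .$$

Fix $X$, and let
$$A=I+S^\top S,\qquad\xi=A^{-1}\nabla q,\qquad\mu^*=-S\xi .$$
At $\mu=\mu^*$ we have $g_X=\xi$. In general, $\mu+Sg_X=(I+SS^\top)(\mu-\mu^*)$. The function $\mathcal E$ is a cubic polynomial with coefficients $O(\omega)$, and $\mu,\mu^*$ are bounded. Hence
$$\mathcal Df_0\le\mathcal E(\mu^*)+C\omega\|\mu-\mu^*\|-\omega^2\|\mu-\mu^*\|^2\le\mathcal E(\mu^*)+C .$$

Let $\Xi=\nabla q^\top A^{-1}\nabla q$. This is the squared slope of $q$ on the graph of $\zeta$. Differentiating it along $\xi$ gives
$$\tfrac12\langle\xi,\nabla\Xi\rangle=\xi^\top\nabla^2q\,\xi-\langle S\xi,D^2\zeta[\xi,\xi]\rangle=\mathcal E(\mu^*).$$
The matrix $A$ contains no oscillating terms:
$$A=A_0+\omega^{-2}\nabla a\nabla a^\top,\qquad A_0=I+a^2\nabla q\nabla q^\top .$$
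Define $\xi_0$ and $\Xi_0$ with $A_0$ in place of $A$. Since $A,A_0\succeq I$, this changes $\langle\xi,\nabla\Xi\rangle$ by at most $\mathrm{poly}/\omega^2\le1$. The vector $\xi_0$ is a positive multiple of $\nabla q$, and
$$1/\Xi_0=a^2+\|\nabla q\|^{-2}=4B^2\beta^2+(1-\beta^2)\|\nabla q\|^{-2}.$$
Consequently,
$$\langle\nabla q,\nabla(1/\Xi_0)\rangle=2\beta\beta'\,\partial_wq\,\big(4B^2-\|\nabla q\|^{-2}\big)-2(1-\beta^2)\frac{\mathcal Dq}{\|\nabla q\|^4}.$$
The first term is nonnegative, because $\beta'\le0$ and $\partial_wq=-m'\le0$. Where $\beta<1$ we have $w>-2u$, so $\mathcal Dq\le0$ by (8). Thus the whole expression is nonnegative, and $\langle\xi_0,\nabla\Xi_0\rangle\le0$. Therefore $\mathcal E(\mu^*)\le1$. ∎

### C.5 Proof of Theorem 6

Group the variables $Z=(x,z,w,y)$ into blocks $Z_k=(x_k,z_k)$ for $k\le n$, and $Z_{n+1}=(w,y)$. Let $P_k$ be the projection onto the first $k$ blocks, with range $\mathcal V_k$. For small $\delta$, on the slab $\mathcal S=\{\|Z_n\|\le2\delta,\ \|Z_{n+1}\|\le2\delta\}$ we have
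$$f_0=h(x)+Q(z)-\omega^2\|y\|^2/2 .$$
So on $\mathcal S$ we have $f_0\ge-C$ and $\|D^3f_0\|\le\mathrm{poly}$. Since $h$ and $Q$ are zero chains, $\nabla f_0$ maps $\mathcal V_k$ into $\mathcal V_{k+1}$ for $0\le k<n$.

**Making the chain robust.** For $0\le k<n$, define
$$\pi_k=\chi\Big(\frac{\|Z_{k+1}\|}\delta\Big)\prod_{i\ge k+2}\chi\Big(\frac{\|Z_i\|}{\delta^2}\Big)\cdot\big(f_0(P_{k+1}Z)-f_0(P_{k+2}Z)\big),$$
and let $f_1=f_0+\sum_k\pi_k$. The support of $\pi_k$ lies in $\mathcal S$. Its last factor equals $-\langle Z_{k+2},\mathcal R_k\rangle$, where
$$\mathcal R_k=\int_0^1\nabla_{Z_{k+2}}f_0\big((1-s)P_{k+1}Z+sP_{k+2}Z\big)\,ds .$$
The map $\mathcal R_k$ vanishes on $\mathcal V_k$, and its first two derivatives on $\mathcal S$ are at most poly. So $\|\mathcal R_k\|\le\mathrm{poly}\cdot\delta$ on the support of $\pi_k$. By the product rule, for $i\le2$ and any direction $\xi$,
$$|\partial_\xi^i\pi_k|\le\mathrm{poly}\cdot\delta^3\Big(\frac{\|P_{k+1}\xi\|}\delta+\frac{\|\xi-P_{k+1}\xi\|}{\delta^2}\Big)^i. \tag{11}$$
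In particular, $f_1-f_0$ and its gradient are at most $\mathrm{poly}\cdot\delta$.

On the support of $\pi_k$, the vector $\xi=\nabla f_1$ therefore satisfies $\|\xi-P_{k+1}\xi\|\le\mathrm{poly}\cdot\delta$. Then (11) gives $|\partial_\xi^2\pi_k|\le\mathrm{poly}\cdot\delta$, so $\mathcal Df_1\le\mathcal Df_0+\mathrm{poly}\cdot\delta$. For small $\delta$, the function $f_1$ satisfies Lemma 4 with slightly different constants, and $f_1\ge-C_5$ on $\mathcal S$.

Suppose that $0\le k<n$ and $\|Z_i\|<\delta^2$ for all $i>k$. Near $Z$, the sum $f_0+\sum_{l\ge k}\pi_l$ telescopes to $f_0\circ P_{k+1}$. The terms with $l<k$ depend locally only on the first $k+1$ blocks. Hence
$$f_1=f_1\circ P_{k+1}\quad\text{near }Z. \tag{12}$$

**Bounding the function below.** Fix a smooth convex nondecreasing $\varphi$ that is constant on $(-\infty,-C_5-2]$ and is the identity on $[-C_5-1,\infty)$. Let $f_2=\varphi\circ f_1$. Then $f_2(0)-\inf f_2\le C$, and $\|\nabla f_2\|\ge c$ on $\mathcal S$. Wherever $\nabla f_2\ne0$,
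$$\frac{\mathcal Df_2}{\|\nabla f_2\|^2}=\varphi'\,\frac{\mathcal Df_1}{\|\nabla f_1\|^2}+\varphi''\|\nabla f_1\|^2\le C+CM^2\le CJ .$$
Also $\|\nabla^2f_2\|\le2^{CJ}$, and (12) holds for $f_2$.

**Hiding the blocks.** Let $U$ be a $d\times(2n+3)$ matrix with orthonormal columns, in blocks $U_1,\dots,U_{n+1}$. The function $f(\xi)=f_2(U^\top\xi)$ satisfies the same bounds as $f_2$.

Simulate the algorithm by answering its $k$-th query $\xi_k$ with the derivatives of $f_2(P_kU^\top\xi)$. This function involves only $U_1,\dots,U_k$. Suppose that
$$\|U_i^\top\xi_k\|<\delta^2\qquad\text{for all }k\le n\text{ and }i\ge k. \tag{13}$$
By (12), the first $n$ simulated answers are then the true answers for $f$. Moreover, each $U^\top\xi_k$ lies in $\mathcal S$, so $\|\nabla f(\xi_k)\|\ge c$.

For a deterministic algorithm, take $d=3n+3$. Choose $U_k$ orthogonal to the earlier blocks and to $\xi_1,\dots,\xi_k$. Choose $U_{n+1}$ orthogonal to the other blocks and to all $n$ queries. Then (13) holds.

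For a randomized algorithm, take $U$ uniformly at random. The simulated query $\xi_k$ depends only on the random seed and on $U_1,\dots,U_{k-1}$. Given these, each later column is a uniform unit vector in a subspace of dimension at least $d-2n$. So $\mathbb E\|U_i^\top\xi_k\|^2\le3R^2/(d-2n)$ for $i\ge k$. For large $d$, Markov's inequality and a union bound give (13) with probability at least $0.9$. Some fixed $U$ achieves this probability over the seed.

**Scaling.** Rescale the argument and the values of $f$, and the radius $R$ accordingly, so that the bound on the gap becomes $\Delta$ and the lower bound on the queried gradients becomes $2\varepsilon$. The directional sharpness is then at most $C_6J\varepsilon^2/\Delta$ for an absolute constant $C_6$. With $J=\lfloor N/C_6\rfloor$, it is at most $\lambda$, and the sharpness is at most $2^{CN}\lambda$. The first $n=2^J\ge2^{cN}$ queries all have gradient norm greater than $\varepsilon$. ∎
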